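# Disclosure Can Destroy Almost All Self-Financed Surplus in Direct Dynamic Mechanisms with Voluntary Participation

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic multiagent models often make each period's private information public when the period ends. This paper determines the worst-case cost of that convention. We consider two agents with quasilinear private values and independent finite Markov states, and one joint decision after the last report. Each agent reports only his own state and may refuse to participate in the first period. Transfers and later exit fees are unrestricted.

For every $\varepsilon>0$ we construct a three-period problem with two properties. If states and reports are confidential, the principal can collect a fraction $1-\varepsilon$ of the first-best surplus as profit. If they are disclosed after each period, no incentive compatible, voluntary mechanism without an expected deficit generates more than a fraction $\varepsilon$. With three or more periods and a subsidy of $\beta\in[0,1]$ times the first best, the worst-case attainable fraction under disclosure is exactly $\beta$.

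A one-period version shows that the recent one-half guarantee for multidimensional bilateral trade has no dominant-strategy counterpart, even when the budget is balanced only in expectation. With $m$ mutually exclusive goods, the best dominant-strategy guarantee lies between $1/(2m)$ and $36\,m^{-1/103}$.

## 1. Introduction

Supply agreements, joint ventures and service contracts are signed by parties who continue to learn what the relationship is worth to them. A principal who coordinates them must elicit this information, keep them from walking away, and avoid a deficit. She also operates under some rule about what each party learns about the other.

Zhang and Zhu (2023) study such a principal. Their agents may quit in any period, and an *off-switch function* prices each exit. They assume that states become public at the end of each period, while an obedient agent acts only on his own state and on past actions. This assumption removes beliefs about the past from the analysis.

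The known dynamic theory suggests that the assumption is mild. The efficient mechanisms of Bergemann and Välimäki (2010) and Athey and Segal (2013) work with public reports, and Pavan, Segal and Toikka (2014) give monotonicity conditions under which disclosure is harmless. Myerson (1986) observed that confidentiality can only relax incentive constraints. We ask how much can depend on it.

The natural yardstick is the fraction of first-best surplus that survives incentives, participation and budget balance. This fraction can be below one (Myerson and Satterthwaite, 1983). For one good, Deng, Mao, Sivan and Wang (2022) bounded it below by a constant, and Liu, Qin, Ren and Wang (2026) showed that the sharp constant is $1/2$. The same constant holds in matching markets (Bei, Li, Wu and Zhou, 2026; Liu, Qin and Wang, 2026). Bergemann, Cai, Wang, Wu and Xu (2026) proved it for multidimensional types under Bayesian incentive compatibility.

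With independent types, the impossibility results for dominant strategies that we know of require budget balance at every profile (Blumrosen and Dobzinski, 2021; Babaioff, Nisan and Shaulker, 2026). If the budget is balanced in expectation and there is one good, dominant strategies cost nothing (Gershkov, Goeree, Kushnir, Moldovanu and Shi, 2013). That equivalence is known to fail in several dimensions; see, for example, Yao (2017) on revenue.

In this paper we show that no constant guarantee survives end-of-period disclosure, whatever the off-switch. We also show that none survives dominant-strategy incentives in the static multidimensional problem. To our knowledge, both conclusions are new.

### 1.1 Summary of Main Results

All results concern two agents with independent finite-state private information and quasilinear payoffs. Each agent reports only his own state, and participation is voluntary in the first period.

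- **Theorem 1** gives three-period problems in which a confidential mechanism extracts almost the entire first-best surplus. Under disclosure, every incentive compatible mechanism without an expected deficit generates almost none. Proposition 1 obtains the same conclusion with full-support transitions.
- **Theorem 2** treats ex post incentive compatibility with $m$ alternatives and no expected deficit. The worst-case fraction of the first best is $m^{-\Theta(1)}$, and the upper bound holds with one period.
- **Theorem 3** gives the exact worst-case return to a subsidy. A subsidy of $\beta$ times the first best guarantees the fraction $\beta$ and no more. This holds under disclosure with at least three periods, and under ex post incentives with any horizon.
- **Corollary 1** carries the upper bounds to relationships with a longer horizon in which the only decision is when to exit.

Our upper bounds add up incentive constraints along a flow between types, as in Cai, Devanur and Weinberg (2016). The problems pack many copies of a tree into a product distribution, so that pairs which are not edges of the tree fall in a small set. This is in the spirit of the induced packings of Alon, Moitra and Sudakov (2012). We also use types on widely separated scales, as in Hart and Nisan (2019). The main new step is a schedule under which deviations along an arbitrarily deep tree can be carried out in three periods.

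Sections 2 and 3 give the model, and Section 4 the construction. Sections 5–7 state the results, and Section 8 discusses their scope. Proofs are in the appendices.

## 2. Preliminaries and Setup

The agents are $i\in\{1,2\}$, and $j$ always denotes the agent other than $i$. Bits are added modulo 2.

### 2.1 Base Game Model

A *problem* has periods $t=1,\dots,T$. In period $t$, agent $i$ privately observes a state $s_{i,t}$ in a finite set $S_{i,t}$. The two state processes are independent Markov chains. We write $s_i$ for agent $i$'s path, $\Sigma_i$ for his set of paths of positive probability, and $\mathbb P$ for the law of $s=(s_1,s_2)$.

After period $T$, the principal selects an alternative from a finite set $X$, or the null outcome $0$. Agent $i$ obtains a reward $u_i(s_i,x)$ that depends on his path only through $s_{i,T}$, with $u_i(s_i,0)=0$. Let $m=|X|$. The first-best surplus is

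$$\mathrm{FB}=\mathbb E\max_{x\in X\cup\{0\}}\big(u_1(s_1,x)+u_2(s_2,x)\big).$$

We consider problems with $\mathrm{FB}>0$.

### 2.2 Static Benchmarks

We use three known results, only for lower bounds and comparisons.

**(K1)** (Liu, Qin, Ren and Wang, 2026.) Consider bilateral trade of one good, with independent nonnegative value and cost and finite first best. The supremum of the gains from trade over Bayesian incentive compatible, interim individually rational mechanisms without expected deficit is at least half of the first best.

**(K2)** (Gershkov et al., 2013.) Suppose utilities are linear and private types are independent and one-dimensional, possibly discrete. Then every Bayesian incentive compatible mechanism has a dominant-strategy counterpart with the same interim utilities and the same expected surplus.

**(K3)** (Bergemann et al., 2026.) Consider a two-sided market with additive values and costs, downward-closed feasibility, and types independent across agents. Some Bayesian incentive compatible, interim individually rational, budget-balanced mechanism attains half of the first-best gains from trade.

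## 3. Problem Formulation

### 3.1 Mechanisms

A *mechanism* assigns to each pair of reported paths $r\in\Sigma_1\times\Sigma_2$ a lottery $\sigma(\cdot\mid r)$ on $X\cup\{0\}$ and a payment $p_i(r)\in\mathbb R$ by each agent. Write $u_i(s_i,\sigma(r))$ for the expected reward from the lottery. The truthful payoff, the surplus and the profit are

$$U_i(s)=u_i(s_i,\sigma(s))-p_i(s),\qquad W=\mathbb E\sum_i u_i(s_i,\sigma(s)),\qquad \Pi=W-\mathbb EU_1-\mathbb EU_2 .$$

### 3.2 Incentive Compatibility and Participation

A reporting strategy produces a path $r_i\in\Sigma_i$, possibly using private randomization. It is

- *confidential* if $r_{i,t}$ depends only on agent $i$'s states up to $t$;
- *transparent* if $r_{i,t}$ may also depend on agent $j$'s states up to $t-1$;
- *ex post* if $r_i$ may depend on all of $s$.

**Definition 1.** A mechanism is confidentially, transparently or ex post *incentive compatible* (IC) if, for each agent $i$ and each strategy of the corresponding kind,

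$$\mathbb E\big[u_i(s_i,\sigma(r_i,s_j))-p_i(r_i,s_j)\big]\le \mathbb EU_i .$$

It is *voluntary* if $\mathbb E[U_i\mid s_{i,1}]\ge0$ for each agent and each initial state. △

Transparent IC is a Bayesian requirement: an agent knows neither the current nor the future states of his partner. For $T=1$, ex post IC is dominant-strategy IC, with payoffs averaged over the mechanism's lottery.

**Remark 1.** Transparent IC is necessary for truthful equilibrium when reports are published after each period. It is also necessary for obedience under the information structure of Zhang and Zhu (2023). To see this, take an equilibrium in which each agent's actions, including exit, are functions of his own states and of past actions. Let $\sigma$ and $p_i$ record the resulting outcome and expected total payment, including off-switch values. An agent can run his obedient strategy on a fictitious path built from what he has seen, so $(\sigma,p)$ is transparently IC. It is voluntary if refusal in period 1 is free. Our upper bounds therefore hold for every choice of later exit fees. △

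### 3.3 Applications

**Bilateral trade.** For a large constant $K$, read $u_1(s_1,x)+K$ as a buyer's value for good $x$, and $K-u_2(s_2,x)$ as a seller's cost. At most one good is traded. The shift is absorbed in the payments, and (K3) covers this market.

**Choosing an exit date.** Number the alternatives $1,\dots,m$. The *exit version* of a problem has $T+m$ periods, with states frozen after period $T$. Rewards are zero in the first $T$ periods. If the relationship is still alive in period $T+k$, agent $i$ receives $u_i(s_i,k)-u_i(s_i,k-1)$. The only decision is when to end the relationship, and an exit by either agent ends it.

## 4. The Switching Construction

Fix $\alpha>1$ and put $a=\alpha/(1+\alpha)>1/2$. Choose $\delta\in(0,1/4]$ with $\gamma:=2a(1-\delta)>1$, and an integer $d\ge1$. Set

$$g=\frac{a(1-\delta)}{\delta},\qquad \Lambda=\frac ag=\frac{\delta}{1-\delta}\le\frac13,\qquad \eta=\frac{(1+g)^{-2d}}{16}.$$

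### 4.1 Labels

Consider words $\omega$ over $\{1,2\}$ of length $|\omega|\le d$. Let $n_i(\omega)$ count the letters $i$ in $\omega$. Let $v_i(\omega)$ be the longest prefix of $\omega$ ending in $i$, or the empty word if there is none.

The *labels* of agent $i$ are the empty word and the words ending in $i$. They form a set $V_i$ of size $2^d$. The *level* of $v\in V_i$ is $n_i(v)$. A pair of labels is *matched* if it equals $(v_1(\omega),v_2(\omega))$ for some $\omega$. That word is unique, since it is the longer of the two labels.

Give $v\in V_i$ the base reward

$$b_i(v)=\frac12-(1-\delta)\sum_{k:\ \text{letter }k\text{ of }v\text{ is }i}\delta^{k-1}\ \in\Big(-\frac12,\frac12\Big].$$

Then

$$b_1(v_1(\omega))+b_2(v_2(\omega))=\delta^{|\omega|},\qquad b_i(v_i(\omega))-b_i(\omega i)=(1-\delta)\delta^{|\omega|}.\tag{1}$$

So at the pair indexed by $\omega$, *either* agent could claim almost all of the surplus by posing as the next label on his side. The rest of the construction makes this happen with independent types.

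### 4.2 Colors and Alternatives

A *switching rule* consists of a finite set $\mathcal C$ of coordinates and a subset $C(\omega,i)\subseteq\mathcal C$ for each $|\omega|<d$ and each $i$.

The rule assigns colors $\chi_i(\omega,e)\in\{1,2,3\}$ to coordinates $e\in\mathcal C$. At the empty word, agent $i$ has color $i$ on every coordinate. When the letter $i$ is appended to $\omega$, agent $i$'s color on each $e\in C(\omega,i)$ changes to the color held by neither agent. Nothing else changes. Hence $\chi_1(\omega,e)\ne\chi_2(\omega,e)$ and $\chi_i(\omega,e)=\chi_i(v_i(\omega),e)$.

An alternative $x\in X$ specifies, for each $e\in\mathcal C$, three bits with

$$x_{e,1}+x_{e,2}+x_{e,3}=0 .$$

Thus $m=4^{|\mathcal C|}$.

### 4.3 Types

Agent $i$'s final state, or *type*, is a triple $(n,\xi,v)$. Here $n\in\{0,\dots,d\}$ is a level and $\xi\in\{0,1\}^{\mathcal C}$ is a string. The entry $v$ is either a label of level $n$, in which case the type is *active*, or the symbol $\dagger$.

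An alternative $x$ *fits* an active type if $\xi_e=x_{e,\chi_i(v,e)}$ for all $e$. No alternative fits an inactive type. Rewards are

$$u_i((n,\xi,v),x)=\begin{cases}b_i(v)&\text{if the type is active and }x\text{ fits it},\\ b_i(v)-2&\text{if the type is active and }x\text{ does not fit it},\\ -3&\text{if }v=\dagger .\end{cases}$$

Level $n$ has probability $f_n$ proportional to $(g/\eta)^n$. Given $n$, each label of that level has probability $q_n=2^{-d-1}\eta^n$, and $\dagger$ has the remaining probability. The string $\xi$ is uniform and independent of $(n,v)$.

Put $\kappa=f_0q_0$. Each label of level $n$ has unconditional probability $\kappa g^n$. Since $\sum_{v\in V_i}g^{n_i(v)}=1+g\sum_{k<d}(1+g)^k=(1+g)^d$,

$$\mathbb P(\text{both agents are active})=\kappa^2(1+g)^{2d}.\tag{2}$$

If the labels are matched, exactly one alternative fits both agents. A *collision* is a profile of active types with unmatched labels at which some alternative fits both. If two unmatched labels have equal colors on $A$ coordinates, their conditional probability of a collision is $2^{-A}$.

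**Definition 2.** A switching rule is *sparse* if $\mathbb P(\text{collision})\le\kappa^2/3$. △

### 4.4 Parents and Rents

We identify paths with types, since in the constructions below the type determines the path. A profile $s$ *has an $i$-parent* if agent $i$'s label has the form $\omega i$ and agent $j$'s level is $n_j(\omega)$. Agent $j$ need not be active. The parent is the type

$$s_i^+=\big(n_i(\omega),\ \xi_i+\mathbf 1_{C(\omega,i)}\,\xi_j,\ v_i(\omega)\big),$$

where the product is coordinatewise.

The words $\omega$ with $v_i(\omega)=v$ are $v,vj,vjj,\dots$, and they have distinct values of $n_j$. Hence

$$s\mapsto(s_i^+,s_j)\ \text{ is injective, and }\ \mathbb P(s_i^+,s_j)=\mathbb P(s)/g.\tag{3}$$

Let $D_i(s,x)=u_i(s_i^+,x)-u_i(s_i,x)$ if $s$ has an $i$-parent, and $D_i(s,x)=0$ otherwise. The *rent inequality* is

$$\mathbb EU_i\ \ge\ \frac1g\,\mathbb E\sum_{x\in X}\sigma(x\mid s)\big(D_i(s,x)-8\eta\big),\qquad i=1,2.\tag{R}$$

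**Lemma 1.** *Suppose the switching rule is sparse, and let $W^*=\kappa^2\sum_{k=0}^d\gamma^k$. Then $W^*\le\mathrm{FB}\le W^*+\kappa^2$. Every mechanism satisfying* (R) *has*

$$W+\alpha\Pi\le3(1+\alpha)\kappa^2\le3(1+\alpha)\gamma^{-d}\,\mathrm{FB}.$$

It remains to find sparse rules for which incentives and participation imply (R).

## 5. Transparent Mechanisms

To pose as the next label, an agent must add some of his partner's bits to his own. Each agent therefore needs to hear the other before he speaks. We arrange this by letting the date on which a bit is learned depend on the level.

### 5.1 A Three-Period Schedule

The *position* of a word $\omega$ is $(n_1(\omega),n_2(\omega))$. A word *makes an $i$-step from* $\pi$ if it has a prefix $\omega i$ with $\omega$ at position $\pi$.

Choose an integer $\ell$ with $2^\ell\ge3(1+g)^{2d}$. Let $\mathcal C$ be the disjoint union of blocks $B(\pi,0)$, $B(\pi,1)$, $B(\pi,2)$ of size $\ell$, over all positions with $\pi_1+\pi_2<d$. Blocks at other positions are empty. For $\omega$ at position $\pi$, the *timed rule* is

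$$C(\omega,i)=B(\pi,0)\cup B(\pi,i)\cup\bigcup\big\{B(\pi',j):\ \omega\text{ makes a }j\text{-step from }\pi',\ \pi'_i=\pi_i\big\}.$$

Agent $i$, at level $n$, learns his type as follows.

| Period | New information |
|---|---|
| 1 | The level $n$, and his bits in $B(\pi,0)\cup B(\pi,j)$ for all $\pi$ with $\pi_i\ge n$ |
| 2 | His bits in $B(\pi,i)$ for all $\pi$ |
| 3 | His remaining bits, and his label or $\dagger$ |

His state is everything he has learned so far. The two processes are independent Markov chains.

**Lemma 2.** *The timed rule is sparse. Any two distinct labels of the same agent have different colors on some coordinate.*

**Lemma 3.** *In this three-period problem, every voluntary, transparently IC mechanism satisfies* (R).

Lemma 3 uses participation only in period 1. A deposit cannot deter the deviation, because the deviator is much more likely to become active than the level he imitates.

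### 5.2 The Cost of Disclosure

**Theorem 1.** *For every $\alpha>1$ and $\varepsilon>0$ there is a problem with $T=3$ for which the following hold.*

1. *Every voluntary, transparently IC mechanism satisfies $W+\alpha\Pi\le\varepsilon\,\mathrm{FB}$.*
2. *Some confidentially IC mechanism has $U_1(s)=U_2(s)=0$ at every profile, and $W=\Pi\ge(1-\varepsilon)\,\mathrm{FB}$.*

By part 1, a transparent mechanism without an expected deficit has $W\le\varepsilon\,\mathrm{FB}$. Participation gives $\Pi\le W$, so profit is at most $\varepsilon\,\mathrm{FB}$ as well. The mechanism in part 2 uses only the last reports and needs no exit fee.

**Proposition 1.** *Theorem 1 remains true if all transition probabilities are required to be positive.*

## 6. Ex Post Mechanisms

Under ex post IC, the switching rule need not respect any schedule.

**Lemma 4.** *Take any switching rule, and let each agent learn his whole type in a single period. Every voluntary, ex post IC mechanism satisfies* (R).

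We can therefore choose the rule at random, which needs only $O(d)$ coordinates.

**Theorem 2.** *Let $R(m)$ be the infimum, over problems with $m$ alternatives, of the supremum of $W/\mathrm{FB}$ over voluntary, ex post IC mechanisms with $\Pi\ge0$. Then*

$$\frac1{2m}\ \le\ R(m)\ \le\ 36\,m^{-1/103}.$$

*The upper bound holds already for $T=1$.*

For one buyer, one seller and $m$ mutually exclusive goods, (K3) guarantees half of the first best under Bayesian incentives. Theorem 2 shows that dominant strategies can lose a factor polynomial in $m$. This is so even with lotteries, interim participation and budget balance in expectation.

## 7. Further Characterizations

For $\beta\in[0,1]$, let $\mathrm{SB}^{\mathrm{tr}}_\beta$ be the supremum of $W$ over voluntary, transparently IC mechanisms with $\Pi\ge-\beta\,\mathrm{FB}$. Define $\mathrm{SB}^{\mathrm{ep}}_\beta$ in the same way for ex post IC.

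**Theorem 3.** *Fix $\beta\in[0,1]$ and take infima over problems with horizon $T$. Then*

$$\inf\frac{\mathrm{SB}^{\mathrm{tr}}_\beta}{\mathrm{FB}}=\beta\quad\text{for every }T\ge3,\qquad\qquad \inf\frac{\mathrm{SB}^{\mathrm{ep}}_\beta}{\mathrm{FB}}=\beta\quad\text{for every }T\ge1 .$$

The guarantee is attained by running a Groves (1973) mechanism with probability $\beta$. In the worst case, each unit of surplus must be bought with a unit of subsidy. Under confidentiality, mixing the same Groves mechanism with (K3), applied to the final states, guarantees at least $(1+\beta)/2$.

**Corollary 1.** *The upper bounds in Theorems 1–3 hold for the exit versions of the problems constructed there. In the exit version, the outcome of Theorem 1(2) is implemented by collecting payments in period 3 and charging a constant fee for any later unscheduled exit.*

## 8. Discussions

**Delayed disclosure.** A fixed publication lag does not restore a guarantee. If period-$t$ information becomes usable only in period $t+L$, place the three learning dates at $1$, $L+1$ and $2L+1$. The proof is unchanged.

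**Scope of the restriction.** Theorem 1 concerns mechanisms in which agents see each other's past information and are asked only about their own. A principal who controls disclosure can escape it by keeping reports private, or by postponing all questions to the end. If true states leak, she might instead ask each agent about his partner. That lies outside Definition 1, and outside the obedient delegation mechanisms of Zhang and Zhu (2023).

**Open cases.** The constructed states are multidimensional, and we make no claim about monotone one-dimensional environments. We have not determined the exponent in Theorem 2. Finally, the transparent guarantee without subsidy is at least $1/2$ for $T=1$ by (K3), and zero for $T\ge3$. We do not know whether it is positive for $T=2$.

## References

- Alon, N., Moitra, A., Sudakov, B. (2012). Nearly complete graphs decomposable into large induced matchings and their applications. *STOC*.
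- Athey, S., Segal, I. (2013). An efficient dynamic mechanism. *Econometrica* 81.
- Babaioff, M., Nisan, N., Shaulker, A. (2026). The power and limits of money burning in bilateral trade. arXiv:2611.05505.
- Bei, X., Li, B., Wu, W., Zhou, S. (2026). Second-best gains from trade in matching markets. arXiv:2609.18724.
- Bergemann, D., Cai, Y., Wang, K., Wu, J., Xu, R. (2026). Second-best trade is half efficient in multidimensional markets. arXiv:2611.14489.
- Bergemann, D., Välimäki, J. (2010). The dynamic pivot mechanism. *Econometrica* 78.
- Blumrosen, L., Dobzinski, S. (2021). (Almost) efficient mechanisms for bilateral trading. *Games and Economic Behavior* 130.
- Cai, Y., Devanur, N., Weinberg, S. M. (2016). A duality based unified approach to Bayesian mechanism design. *STOC*.
- Deng, Y., Mao, J., Sivan, B., Wang, K. (2022). Approximately efficient bilateral trade. *STOC*.
- Gershkov, A., Goeree, J., Kushnir, A., Moldovanu, B., Shi, X. (2013). On the equivalence of Bayesian and dominant strategy implementation. *Econometrica* 81.
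- Groves, T. (1973). Incentives in teams. *Econometrica* 41.
- Hart, S., Nisan, N. (2019). Selling multiple correlated goods: revenue maximization and menu-size complexity. *Journal of Economic Theory* 183.
- Liu, Z., Qin, Y., Ren, Z., Wang, Z. (2026). Second-best bilateral trade is 1/2 efficient. arXiv:2606.03849.
- Liu, Z., Qin, Y., Wang, Z. (2026). From bilateral trade to matching markets: sharp gains from trade. arXiv:2609.30702.
- Myerson, R. (1986). Multistage games with communication. *Econometrica* 54.
- Myerson, R., Satterthwaite, M. (1983). Efficient mechanisms for bilateral trading. *Journal of Economic Theory* 29.
- Pavan, A., Segal, I., Toikka, J. (2014). Dynamic mechanism design: a Myersonian approach. *Econometrica* 82.
- Yao, A. C.-C. (2017). Dominant-strategy versus Bayesian multi-item auctions: maximum revenue determination and comparison. *EC*.
- Zhang, T., Zhu, Q. (2023). A dynamic adverse selection multiagent model with off-menu actions. arXiv:2304.06842.

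## Appendix A. Proof of Lemma 1

**The first best.** An alternative that fails to fit some agent has negative surplus. The matched pair indexed by $\omega$ has probability $\kappa^2g^{|\omega|}$, and by (1) its first-best surplus is $\delta^{|\omega|}$. There are $2^k$ words of length $k$, and $2g\delta=\gamma$. Matched pairs therefore contribute $W^*$. Each collision has surplus at most $1$. This proves the bounds on $\mathrm{FB}$, and in particular $\kappa^2\le\gamma^{-d}\,\mathrm{FB}$.

**The upper bound.** By (R),

$$\frac{W+\alpha\Pi}{1+\alpha}=W-a(\mathbb EU_1+\mathbb EU_2)\le\mathbb E\sum_{x\in X}\sigma(x\mid s)\,\Psi(s,x),$$

where

$$\Psi=\psi_1+\psi_2+16\Lambda\eta,\qquad \psi_i(s,x)=u_i(s_i,x)-\Lambda D_i(s,x).$$

Note that $16\Lambda\eta\le1/3$. A parent has a larger base reward than the type below it. This gives three bounds:

- If $x$ fits $s_i$, then $D_i\ge-2$, so $\psi_i\le\frac12+2\Lambda$.
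- If $s_i$ is active and $x$ does not fit it, then $D_i\ge0$, so $\psi_i\le-\frac32$.
- If $s_i$ is inactive, then $\psi_i=-3$.

We now bound $\Psi$ in four exhaustive cases.

*Case 1: $x$ fails to fit some agent.* Then $\Psi\le\frac12+2\Lambda-\frac32+\frac13\le0$.

*Case 2: $x$ fits both agents and $s$ is a collision.* Then $\Psi\le1+4\Lambda+\frac13\le3$.

*Case 3: $x$ fits both agents and both labels are empty.* There are no parents, so $\Psi=1+16\Lambda\eta$.

*Case 4: $x$ fits both agents and the labels are matched by a word $\omega i$.* The profile has an $i$-parent. It has no $j$-parent: if agent $j$'s label is $\omega'j$, then $\omega'$ is a prefix of $\omega$, so agent $i$'s level exceeds $n_i(\omega')$.

The alternative $x$ also fits $s_i^+$. Outside $C(\omega,i)$, the parent has the same bit and color as $s_i$. On $C(\omega,i)$, the colors of $s_i$, $s_j$ and $s_i^+$ are distinct, and the three bits of $x$ sum to zero. By (1),

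$$\Psi=\delta^{|\omega|+1}-\Lambda(1-\delta)\delta^{|\omega|}+16\Lambda\eta=16\Lambda\eta .$$

Using (2) and sparsity, for every $\sigma$,

$$\mathbb E\sum_x\sigma(x\mid s)\Psi(s,x)\le\kappa^2+16\Lambda\eta\,\kappa^2(1+g)^{2d}+3\cdot\frac{\kappa^2}{3}\le3\kappa^2.\tag{4}$$

This proves the lemma. ∎

## Appendix B. Proof of Lemma 2

A word visits each position at most once. The timed rule therefore has the following two properties.

**(a)** On $B(\pi,0)$, agent $i$ has color $3$ if the word makes an $i$-step from $\pi$. Otherwise he has color $i$.

**(b)** On $B(\pi,j)$, both agents keep their initial colors unless the word makes a $j$-step from $\pi$. That step changes agent $j$'s color to $3$. The first later $i$-step changes agent $i$'s color to $j$. There are no further changes.

Let $(v_1,v_2)$ be unmatched. We show that their colors agree on a whole block.

Suppose neither label is a prefix of the other. Let $\omega$ be their longest common prefix, at position $\pi$.

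- If $v_1$ extends $\omega1$ and $v_2$ extends $\omega2$, both have color $3$ on $B(\pi,0)$, by (a).
- Otherwise $v_1$ extends $\omega2$ and $v_2$ extends $\omega1$. Since $v_1$ ends in $1$, it has color $2$ on $B(\pi,2)$, by (b). So does $v_2$, which makes no $2$-step from $\pi$.

Suppose instead that $v_j$ is a prefix of $v_i$. Some letter $j$ occurs in $v_i$ after that prefix, since otherwise the word $v_i$ would match the pair. Let this $j$-step be made from $\pi$. The word $v_i$ ends in $i$, so it has color $j$ on $B(\pi,j)$. The word $v_j$ is too short to make a step from $\pi$, so it also has color $j$ there.

By (2), $\mathbb P(\text{collision})\le2^{-\ell}\kappa^2(1+g)^{2d}\le\kappa^2/3$.

Finally, a label in $V_i$ is determined by the positions of its $i$-steps. By (a), distinct labels have different colors on some $B(\pi,0)$. ∎

## Appendix C. Proof of Lemma 3

Fix $i$, and let $h=(s_{j,1},s_{j,2})$. For a type $r=(n,\xi,v)$, put $r^\dagger=(n,\xi,\dagger)$ and

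$$G(r,h)=\mathbb E\big[U_i(r,s_j)-U_i(r^\dagger,s_j)\mid h\big].$$

**Step 1: $G\ge0$.** The types $r$ and $r^\dagger$ have the same first two states. So type $r$ can report $r^\dagger$ in period 3, after seeing $h$. His reward from every outcome is at least that of $r^\dagger$. Transparent IC gives $G(r,h)\ge0$.

**Step 2: a deviation.** Let agent $i$ have level $n<d$, and let $\pi$ be the pair of true levels. Say that he *has target $\omega$* if he is active with label $v_i(\omega)$, where $|\omega|<d$ and $\omega$ is at position $\pi$. There is at most one target.

He reports level $n+1$ and the string

$$\xi'=\begin{cases}\xi_i+\mathbf 1_{C(\omega,i)}\,\xi_j&\text{if he has target }\omega,\\ \xi_i+\mathbf 1_{B(\pi,i)}\,\xi_j&\text{if he has no target.}\end{cases}$$

In period 3 he tosses a private coin that shows heads with probability $\eta$.

- On tails, he reports the label $\omega i$ if he has target $\omega$, and $\dagger$ otherwise.
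- On heads, he makes an independent draw. He reports each label of level $n+1$ with probability $q_n$, and $\dagger$ otherwise.

We check that this strategy is transparent.

- In period 1 he must report the blocks $B(\pi',0)$ and $B(\pi',j)$ with $\pi'_i\ge n+1$. He knows these bits, and they are unchanged in $\xi'$.
- In period 2 he must report the blocks $B(\pi',i)$. Whether or not he will have a target, only $B(\pi,i)$ is changed. Agent $j$'s level and agent $j$'s bits on this block belong to $s_{j,1}$.
- In period 3 he knows whether he has a target. He may need agent $j$'s bits on $B(\pi,0)$, which belong to $s_{j,1}$, and on blocks $B(\pi',j)$, which belong to $s_{j,2}$.

Let $r$ be the reported type. Given the level $n$, the string $\xi'$ is $\xi_i$ plus a function of agent $i$'s label and $h$. It is therefore uniform and independent of his label, his private randomization and $s_j$. Also, $r$ is independent of $s_j$ given $h$.

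**Step 3: the payoff of the imitated type.** The last observation gives

$$\mathbb E[U_i(r,s_j)\mid\text{level }n]=\mathbb E[U_i(r^\dagger,s_j)\mid\text{level }n]+\mathbb E[G(r,h)\mid\text{level }n].$$

The first term on the right equals $\mathbb E[U_i(s_i^\dagger,s_j)\mid\text{level }n+1]$. In the second, inactive reports contribute zero. Since $\eta q_n=q_{n+1}$, heads contributes exactly $\mathbb E[G(s_i,h)\mid\text{level }n+1]$. Tails contributes a nonnegative amount, by Step 1. Hence

$$\mathbb E[U_i(r,s_j)\mid\text{level }n]\ \ge\ \mathbb E[U_i(s)\mid\text{level }n+1]\ \ge\ 0,\tag{5}$$

where the last inequality is participation.

**Step 4: the gain from imitation.** The deviator's payoff is $U_i(r,s_j)+\Delta_i$, where

$$\Delta_i=u_i(s_i,\sigma(r,s_j))-u_i(r,\sigma(r,s_j)).$$

Let level $d$ report truthfully, with $\Delta_i=0$. Then IC, (5) and participation at level $d$ give $\mathbb EU_i\ge\mathbb E\Delta_i$.

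Any two rewards differ by at most $4$. There are three contributions to $\mathbb E\Delta_i$ from levels below $d$.

- Inactive reports have $\Delta_i\ge0$.
- Heads produces any given reported profile $s$ with $s_i$ active with probability at most $\eta\,\mathbb P(s)/g$. There $\Delta_i\ge-4\sum_{x\in X}\sigma(x\mid s)$.
- Tails with a target produces exactly the reported profiles $s$ that have an $i$-parent, and the true type is then $s_i^+$. By (3), each has probability $(1-\eta)\mathbb P(s)/g$. There $\Delta_i=\sum_x\sigma(x\mid s)D_i(s,x)$.

Since $(1-\eta)D_i\ge D_i-4\eta$, for every $\sigma$,

$$\mathbb E\Delta_i\ge\frac1g\,\mathbb E\sum_{x\in X}\sigma(x\mid s)\big(D_i(s,x)-8\eta\big).\tag{6}$$

This proves (R). ∎

## Appendix D. Proof of Theorem 1

Use the problem of Section 5.1, with $d$ so large that $3(1+\alpha)\gamma^{-d}\le\varepsilon$. Part 1 follows from Lemmas 1–3.

For part 2, use only the final reports. If both are active and their labels are matched, select the unique alternative that fits both, and charge each agent his reported base reward. Otherwise select $0$ and charge nothing. Truthful payoffs are zero, and by Lemma 1,

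$$W=\Pi=W^*\ge\mathrm{FB}-\kappa^2\ge(1-\varepsilon)\,\mathrm{FB}.$$

Under confidentiality, agent $i$'s belief about $s_j$ is the prior. An inactive report yields zero, and an inactive type loses whenever an alternative is selected. It remains to consider an active type with label $v$ who reports a different active type, with label $v'$.

Condition on any label of agent $j$ that is matched with $v'$. Since $\xi_j$ is uniform, the selected alternative is uniform among those that fit the report.

- If $v'=v$, the strings differ, and the alternative never fits the true type.
- If $v'\ne v$, Lemma 2 gives a coordinate on which the two labels have different colors. The alternative then fits the true type with probability at most $1/2$.

The conditional payoff is thus at most $b_i(v)-b_i(v')-1<0$. Against all other types of agent $j$ it is zero. So no misreport is profitable. ∎

## Appendix E. Proof of Proposition 1

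Start from the problem in Theorem 1 for $\varepsilon/2$. In each of periods 2 and 3, independently with probability $\zeta$, *reset* an agent's state to a uniform element of $S_{i,t}$. Otherwise apply the original transition. All transition probabilities are now positive. By private randomization, an agent can generate a reset indicator with the correct joint law, so we may let him observe it.

Modify the deviation of Appendix C. Agent $i$ reads agent $j$'s level and period-1 bits from $s_{j,1}$, and the period-2 bits from $s_{j,2}$. He follows the deviation until his own first reset, and reports truthfully from then on.

Conditional on a first reset in period 2, or in period 3, his report path is independent of $s_j$. It has the same law as the path of a truthful level-$(n+1)$ agent with the same first reset date. Conditional on no reset, the comparison in Steps 1 and 3 is unchanged. Thus (5) holds, and $\mathbb EU_i\ge\mathbb E\Delta_i$.

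The quantities $W$ and $\mathbb E\Delta_i$ involve bounded rewards and no payments. They differ by $O(\zeta)$, uniformly in the mechanism, from their values in the original problem under the restriction of $\sigma$ to the original paths. Inequalities (4) and (6) hold for every $\sigma$. Hence

$$W+\alpha\Pi\le3(1+\alpha)\kappa^2+O(\zeta).$$

The first best also changes by $O(\zeta)$, so part 1 holds for small $\zeta$.

After resets, agent $j$'s final string is still uniform given his final label. The mechanism of Appendix D therefore remains confidentially IC, and its profit changes by $O(\zeta)$. This gives part 2. ∎

## Appendix F. Proof of Lemma 4

Fix an inactive type $z$ of agent $i$, and let $\widehat U_i(s)=U_i(s)-U_i(z,s_j)$. Participation of $z$ gives $\mathbb EU_i\ge\mathbb E\widehat U_i$. Type $z$ has the lowest reward from every outcome, so ex post IC gives $\widehat U_i\ge0$.

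If $s$ has an $i$-parent, ex post IC also gives

$$\widehat U_i(s_i^+,s_j)\ge\widehat U_i(s)+\sum_x\sigma(x\mid s)D_i(s,x)\ge\sum_x\sigma(x\mid s)D_i(s,x).$$

Multiply by $\mathbb P(s_i^+,s_j)$ and sum, using (3). This proves (R), even without the term $8\eta$. ∎

## Appendix G. Proof of Theorem 2

**Upper bound.** Take $\alpha=6$ and $\delta=1/8$, so that $g=6$ and $\gamma=3/2$. Let $|\mathcal C|=30d+9$. Put each coordinate in each set $C(\omega,i)$ independently with probability $1/2$.

Consider the bipartite graph on $V_1\sqcup V_2$ whose edges are the matched pairs. It is built from the edge between the two empty labels by attaching each label $\omega i$ to $v_j(\omega)$. It is therefore a tree.

On a fixed coordinate, each new label receives a uniform color among the two not held by its neighbor. After a uniformly random permutation of the three colors, this is a uniform proper coloring of the tree. Along any path, the colors then follow a simple random walk on a triangle.

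Unmatched labels of the two agents are at an odd distance $k\ge3$. Their colors agree with probability

$$\frac13+\frac23\Big(-\frac12\Big)^k\ge\frac14 .$$

Coordinates are independent, so the number $A$ of agreements satisfies $\mathbb E\,2^{-A}\le(7/8)^{|\mathcal C|}$. Now $(7/8)^{30}<1/49$ and $(7/8)^9<1/3$. By (2), the expected probability of a collision is at most

$$\kappa^2\,49^d\,(7/8)^{30d+9}\le\kappa^2/3 .$$

Some rule is therefore sparse. By Lemmas 1 and 4, it defines a one-period problem with $4^{30d+9}$ alternatives in which $\Pi\ge0$ implies $W\le21(2/3)^d\,\mathrm{FB}$.

For $m\ge4^{39}$, take the largest $d$ with $4^{30d+9}\le m$, and duplicate alternatives until there are $m$. Since $(3/2)^{103}>4^{30}$ and $m<4^{30d+39}$,

$$21(2/3)^d\le21\cdot4^{39/103}\,m^{-1/103}\le36\,m^{-1/103}.$$

For smaller $m$, the claimed bound exceeds $1$.

**Lower bound.** We have $\mathrm{FB}\le\sum_{x\in X}\mathbb E\big(u_1(s_1,x)+u_2(s_2,x)\big)^+$. So some single alternative has first-best surplus at least $\mathrm{FB}/m$. Restricting to it gives a one-good trade problem in the final rewards.

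Apply (K1) and then (K2). The latter preserves surplus and interim utilities, and hence profit and participation. The resulting mechanisms use only final rewards. They are ex post IC and voluntary, and the supremum of their surplus is at least $\mathrm{FB}/(2m)$. ∎

## Appendix H. Proofs of Theorem 3 and Corollary 1

**Theorem 3, lower bounds.** With probability $\beta$, select an outcome that maximizes reported surplus, and pay each agent the other's reported reward. Otherwise select $0$ and pay nothing. Each agent then maximizes total surplus, so the mechanism is ex post IC and hence transparently IC. Payoffs are nonnegative, $W=\beta\,\mathrm{FB}$ and $\Pi=-\beta\,\mathrm{FB}$.

**Theorem 3, upper bounds.** Fix $\alpha>1$ and $\varepsilon>0$. Theorem 1 gives a problem with $T=3$ in which

$$W\le\varepsilon\,\mathrm{FB}-\alpha\Pi\le(\varepsilon+\alpha\beta)\,\mathrm{FB}$$

for every voluntary, transparently IC mechanism within the subsidy. For ex post IC, Lemmas 1, 2 and 4 give a problem with $T=1$ and the same inequality.

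For longer horizons, freeze the states after they are learned. A deviator repeats his last report, so the bounds persist. Now let $\varepsilon\downarrow0$ and $\alpha\downarrow1$. ∎

**Corollary 1.** In the exit version, operating for $k$ periods after period $T$ gives total reward $u_i(s_i,k)$. Ending earlier gives zero. A deviator can repeat his period-$T$ report. Any mechanism for the exit version thus induces a mechanism for the original problem with the same surplus and profit, and with the same incentive and participation properties. The upper bounds follow.

For Theorem 1(2), fix the ending date and collect the payments in period 3. Charge a fee of $4$ for any later unscheduled exit. Cumulative rewards always lie in $[-3,1/2]$, so such an exit is never profitable, even after a misreport. An exit in periods 1–3 gives zero, which equals the truthful payoff. The argument of Appendix D then applies unchanged. ∎
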